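# A SHORT PROOF OF A CORRECTED EXPANSION FOR SCORE-TYPE CHECKS OF SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

The main theorem of Stute and Zhu (2005) represents a weighted sum of single-index residuals as a sum of i.i.d. variables. We show that it is false as printed: a boundary term and a term due to estimating the index are missing. We then give a short proof of the corrected expansion. It holds under their assumptions, with smoothness understood on the closed unit interval, and an additional second-moment condition of a kind their proof uses tacitly. Their full range of bandwidths, heteroscedastic errors and arbitrary root-$n$ consistent index estimators are covered. Under these conditions the original representation holds exactly when the two new terms together are negligible. The proof rests on the symmetry of the smoother and on the fact that sorting is a contraction.

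**1. Introduction.** Let $Y$ be a real response and $X$ a covariate in $\mathbb R^p$. The single-index model asserts that $\mathbb E(Y|X)=\Phi(\beta^TX)$ for an unknown vector $\beta$ and an unknown link $\Phi$. Tests of this hypothesis are due to Fan and Li [4], Xia, Li, Tong and Zhang [17], Stute and Zhu [15], Escanciano and Song [3] and Maistre and Patilea [9], among others.

Stute and Zhu smooth the responses against the ranks of an estimated index, using the nearest-neighbor estimator of Yang [18] and Stute [14], and form a weighted sum of the residuals. Their Theorem 2.1 states that, under alternatives at distance $n^{-1/2}$, this sum is asymptotically a constant plus a normalized sum of centered i.i.d. variables. The proof expands the kernel to second order in the estimated ranks. It uses three Hájek projections and an oscillation bound for empirical measures of halfspaces. Related expansions were later obtained by Song [12] and by Escanciano, Jacho-Chávez and Lewbel [2]; see Discussion 2.6.

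Our aim is a simpler proof. The statement has to be corrected first, because it fails already for Gaussian covariates and Gaussian errors. The statistic may diverge under the null hypothesis (Example 3.1). When it does converge, its limit may depend on the estimator of $\beta$ (Example 3.2). Theorem 2.1 below supplies the two missing terms, under the assumptions of [15] and the moment condition M of Section 2. Some additional moment condition is unavoidable (Example 3.3).

The argument is as follows. The smoothing matrix is symmetric, so it can be moved from the responses to the weights, where little more than consistency is needed. The ranks form an almost regular grid, so the bias is a Riemann sum. Finally, sorting is a contraction, so the error in the ranks is of order $n^{-1/2}$ in mean square. It can then be treated as one more local alternative. No $U$-statistic projection or oscillation bound over halfspaces is used, and the kernel is never expanded.

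Section 2 states the results and compares them with earlier work. Section 3 contains the counterexamples, and Section 4 the proofs.

**2. Main theorems.** Let $(X_i,\varepsilon_i)$ be independent copies of $(X,\varepsilon)$, and let

$$Y_i=\Phi(\beta^TX_i)+n^{-1/2}s(X_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i|X_i)=0,\qquad 1\le i\le n. \tag{2.1}$$

Write $F$ and $f$ for the distribution function and density of $\beta^TX$. Then $U=F(\beta^TX)$ is uniform on $(0,1)$. With $\psi=\Phi\circ F^{-1}$ we have $\Phi(\beta^TX)=\psi(U)$ almost surely, so we may take $\Phi=\psi\circ F$. For a weight function $W$, put

$$\bar W(u)=\mathbb E[W(X)|U=u],\qquad \bar s(u)=\mathbb E[s(X)|U=u],\qquad V=W(X)-\bar W(U).$$

The values at the $i$th observation are denoted by $U_i$, $W_i$ and $V_i$.

Let $\hat\beta$ be an estimator of $\beta$, let $\hat U_i=n^{-1}\#\{j:\hat\beta^TX_j\le\hat\beta^TX_i\}$, and let $K_h(x)=K(x/h)/h$ with $h=h_n$. The statistic, in the form analyzed in Section 4 of [15], is

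$$\hat T_n=n^{-1/2}\sum_{j=1}^nW_j\Big[Y_j-\frac1{n-1}\sum_{i\ne j}Y_iK_h(\hat U_j-\hat U_i)\Big]. \tag{2.2}$$

The assumptions of [15] are the following.

**A.** (i) The functions $\psi$, $\bar s$, $\bar W$ belong to $C^2[0,1]$. (ii) $YW(X)$ and $\varepsilon W(X)$ are square integrable.

**B.** (i) $\mathbb E|X|^\gamma<\infty$ for some $\gamma>2$. (ii) For $\theta$ near $\beta$, the projections $\theta^TX$ have continuous densities with a common bound. (iii) Their distribution functions depend continuously on $\theta$ at $\beta$. (iv) $\hat\beta-\beta=O_{\mathbb P}(n^{-1/2})$.

**C.** (i) $n^{1/2}h^2\to0$ and $n^{-1/2+1/\gamma}/h\to0$. (ii) $K$ is an even, compactly supported $C^2$ function with integral one, nonincreasing on $(0,\infty)$.

We have read A(i) on the closed interval, as the uniform Taylor bounds in [15] require. We add one condition, discussed in Remark 2.4.

**M.** The variables $\varepsilon$, $s(X)$, $W(X)$ are square integrable, and $\mathbb E[\varepsilon_1^2W_2^2\,1\{|U_1-U_2|\le\delta\}]=O(\delta)$ as $\delta\to0$.

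Put $\mu=\mathbb E\{[s(X)-\bar s(U)]W(X)\}=\mathbb E[s(X)V]$ and $\sigma^2=\mathbb E[\varepsilon^2V^2]$. Theorem 2.1 of [15] claims that A–C imply

$$\hat T_n=\mu+n^{-1/2}\sum_{i=1}^n\varepsilon_iV_i+o_{\mathbb P}(1), \tag{2.3}$$

and hence that $\hat T_n\to\mathcal N(\mu,\sigma^2)$ in distribution. To state the correct expansion, define

$$e_h(u)=\psi(0)\int_{u/h}^\infty K+\psi(1)\int_{(1-u)/h}^\infty K,\qquad B_n=n^{-1/2}\sum_{j=1}^nW_je_h(\hat U_j),$$

and

$$\Delta=\mathbb E[V\,\Phi'(\beta^TX)X]=\mathbb E[V\,\psi'(U)f(\beta^TX)X].$$

THEOREM 2.1. *Under* (2.1), A–C *and* M,

$$\hat T_n=\mu+n^{-1/2}\sum_{i=1}^n\varepsilon_iV_i+B_n-\sqrt n\,(\hat\beta-\beta)^T\Delta+o_{\mathbb P}(1). \tag{2.4}$$

Under these assumptions the theorem yields (2.3) in every case in which (2.3) is true.

COROLLARY 2.2. *Under the assumptions of Theorem* 2.1, *the representation* (2.3) *holds if and only if* $B_n-\sqrt n(\hat\beta-\beta)^T\Delta\to0$ *in probability. In that case* $\hat T_n\to\mathcal N(\mu,\sigma^2)$ *in distribution. The following two conditions together are sufficient.*

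(a) *Either* $\Delta=0$ *or* $\hat\beta-\beta=o_{\mathbb P}(n^{-1/2})$.

(b) *For each* $a\in\{0,1\}$, *either* $\psi(a)=0$, *or* $W(X)=0$ *whenever* $U$ *lies in some fixed neighborhood of* $a$.

The boundary term can also be removed by reflecting the kernel, a device familiar from density estimation; see Schuster [11].

COROLLARY 2.3. *In* (2.2), *replace* $K_h(u-v)$ *by* $K_h(u-v)+K_h(u+v)+K_h(2-u-v)$. *Under the assumptions of Theorem* 2.1, *the resulting statistic satisfies* (2.4) *with* $B_n$ *deleted. It therefore satisfies* (2.3) *under* (a) *alone.*

REMARK 2.4. Given the three second moments, the last part of M holds if one of $\mathbb E(\varepsilon^2|U)$ and $\mathbb E(W^2(X)|U)$ is bounded. It also holds if $\varepsilon$ and $W(X)$ have fourth moments. The proof in [15] relies on such a condition without listing it. The projection error $O(1/(nh))$ in its Lemma 4.3 comes from the second moment of a $U$-statistic kernel, and so presupposes

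$$\mathbb E\big[(\psi(U_1)+\varepsilon_1)^2W_2^2K_h^2(U_1-U_2)\big]=O(1/h).$$

Its Lemma 4.4 likewise uses second moments involving $s$. In the other direction, we do not use B(iii), the smoothness of $\bar s$, any derivative of $\bar W$, or the monotonicity and second derivative of $K$.

REMARK 2.5. Let $\kappa=\int_0^\infty xK(x)\,dx>0$. For bounded $W$ we show in Section 4 that

$$B_n=\sqrt n\,h\,\big\{\kappa[\psi(0)\bar W(0)+\psi(1)\bar W(1)]+o_{\mathbb P}(1)\big\}. \tag{2.5}$$

Note that C(i) forces $\sqrt n\,h\to\infty$.

The other new term has a simple meaning. An error $t/\sqrt n$ in the index acts like the local alternative $s(x)=-\Phi'(\beta^Tx)t^Tx$, whose drift is $-t^T\Delta$. We have $\Delta=0$ when $X$ is symmetric about the origin and $W$ and $\Phi'$ are even. This symmetry is present in the score tests simulated for models (3.1) and (3.2) of [15].

DISCUSSION 2.6. The two terms are lost at specific places in [15]. At the end of the proof of Lemma 4.3 there, the smoothing bias within distance $h$ of an endpoint is taken to be $O(h)$. It is in general of order one, since part of the kernel falls outside $[0,1]$. In the proof of Lemma 4.7 there, $W_j$ is replaced by $\bar W(U_j)$ in a sum of the form $n^{-1/2}\sum_jW_j\psi'(U_j)(\hat U_j-U_j)$. This is not permissible, because the last factor depends on all of $X_j$ and not only on $U_j$.

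We are not aware of a published correction, but the form of $\Delta$ is not new. The vector $\Phi'(\beta^TX)[X-\mathbb E(X|U)]$ is the gradient in Ichimura's [7] least squares theory, and $\Delta$ is its covariance with $W(X)$. An orthogonality condition of the type $\Delta=0$ is imposed on local alternatives in [9]. The effect of estimated regressors is studied in general by Hahn and Ridder [5] and by Mammen, Rothe and Schienle [10].

Among later expansions, that of [2] treats weighted kernel residuals with random trimming and data-dependent bandwidths. The closest to ours is that of Song [12], who uses a normalized version of the same rank smoother and reports no first-order effect of the estimated index. He assumes a bounded index, bounded conditional fourth moments and bandwidths with $n^{1/2}h^2\to\infty$, a range disjoint from C(i). We use no result from these papers or from [15].

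Our individual devices are classical. Letting the smoother act on the weights as well as on the responses is familiar from partial linear models; see Speckman [13]. The contraction property of sorting is the rearrangement inequality [6], used in statistics by Chernozhukov, Fernández-Val and Galichon [1]. Lemma 4.4 is a relative of Jurečková's [8] asymptotic linearity of rank statistics.

**3. Counterexamples.** Throughout this section $X=(x_1,x_2)^T$ is standard normal, $\beta=(1,0)^T$, $s=0$ and $h=n^{-1/3}$, and $K$ is any kernel satisfying C(ii). Then B(i)–(iii) and C hold with $\gamma=8$. Let $S$ be the matrix with zero diagonal and other entries $K_h(\hat U_i-\hat U_j)/(n-1)$.

EXAMPLE 3.1 (The boundary term). Take $\hat\beta=\beta$, $\Phi=1$ and $W(x)=1+x_2$, with $\varepsilon$ standard normal and independent of $X$. Conditions A–C and M hold, and (2.3) predicts the limit $\mathcal N(0,1)$. Here

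$$\hat T_n=n^{-1/2}(\mathbf 1+w)^T(I_n-S)(\mathbf 1+\varepsilon),$$

where $w$ and $\varepsilon$ are independent standard normal vectors, independent of $S$. The matrix $S$ is symmetric and nonnegative with bounded row sums, so its operator norm is bounded. The three terms involving $w$ or $\varepsilon$ therefore have mean zero and bounded variance. The $\hat U_i$ are a permutation of $1/n,\dots,1$, so the remaining term is a Riemann sum, equal to

$$\sqrt n\Big[1-\int_0^1\!\!\int_0^1K_h(u-v)\,du\,dv+O\Big(\frac1{nh}\Big)\Big]=2\kappa n^{1/6}+o(1).$$

Thus $\hat T_n\to\infty$ in probability under the null hypothesis. This calculation does not use Theorem 2.1.

EXAMPLE 3.2 (The estimation term). Let $\Phi$ be smooth and compactly supported, with $\mathbb E[x_1\Phi(x_1)]=\mathbb E\Phi'(x_1)=1$. Take $W(x)=x_2$ and $\varepsilon\sim\mathcal N(0,\rho^2)$ independent of $X$. Let $\hat\beta=(\sum X_iX_i^T)^{-1}\sum X_iY_i$ be the least squares estimator. Since $\mathbb E[X(Y-x_1)]=0$,

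$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_iX_i[\Phi(x_{i1})-x_{i1}+\varepsilon_i]+o_{\mathbb P}(1).$$

Conditions A–C and M hold, with $B_n=0$, $V=x_2$ and $\Delta=(0,1)^T$. Theorem 2.1 gives

$$\hat T_n=n^{-1/2}\sum_ix_{i2}[x_{i1}-\Phi(x_{i1})]+o_{\mathbb P}(1).$$

The limit variance is $\mathbb E[x_1-\Phi(x_1)]^2$ for every $\rho$, whereas (2.3) predicts $\rho^2$.

EXAMPLE 3.3 (Condition M cannot simply be omitted). Take $\hat\beta=\beta$ and $\Phi=0$. Let $W$ be a nonzero, smooth, bounded, odd function of $x_2$ that vanishes on $[-1,1]$. Let $\varepsilon=\zeta1\{|x_2|\le1\}$, where $\zeta$ is independent of $X$ and symmetric $\alpha$-stable with $1<\alpha<6/5$. Then $YW=\varepsilon W=0$ and $\bar W=0$. So A–C hold, and all explicit terms on the right of (2.4) vanish.

Given the covariates, $\hat T_n=-n^{-1/2}\sum_j\varepsilon_j(SW)_j$ is distributed as $\zeta$ times a factor of at least $n^{1/\alpha-1/2}L_n$, where

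$$L_n=n^{-1}\sum_j1\{|x_{j2}|\le1\}\,|(SW)_j|.$$

The $W_i$ are i.i.d., symmetric and independent of $S$, and $\sum_iS_{ji}^2$ is of exact order $n^{-2/3}$. Hence $\mathbb EL_n^2=O(n^{-2/3})$ and, by Khintchine's inequality, $\mathbb EL_n\ge cn^{-1/3}$ for some $c>0$. By the Paley–Zygmund inequality, the factor exceeds $\frac c2n^{1/\alpha-5/6}\to\infty$ with probability bounded away from zero. So $\hat T_n$ is not tight.

**4. Proofs.** We may assume that $K$ is supported in $[-1,1]$. By B(iv) we may also assume that $t=\sqrt n(\hat\beta-\beta)$ satisfies $|t|\le L$ for a fixed $L$, since this only requires changing $\hat\beta$ on an event of arbitrarily small probability. Throughout, $n$ is large and $C$ denotes a constant, which may depend on $L$ and may change from line to line.

On $\mathbb R^n$ we use $\langle a,b\rangle=n^{-1}\sum a_ib_i$, the associated norm $\|\cdot\|$, and the maximum norm $\|\cdot\|_\infty$. In vector expressions, $U,W,V,s,\varepsilon$ denote the vectors of sample values, and functions act coordinatewise. We write $G_a$ for the empirical distribution function of the coordinates of $a$.

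For $u\in[0,1]^n$, let $S(u)$ be the symmetric matrix with zero diagonal and other entries $K_h(u_i-u_j)/(n-1)$. With $S=S(\hat U)$ we have $\hat T_n=\sqrt n\langle W,Y-SY\rangle$. Write

$$Y=\psi(\hat U)+\varepsilon+n^{-1/2}d,\qquad d=s-\sqrt n\,[\psi(\hat U)-\psi(U)].$$

The symmetry of $S$ gives

$$\hat T_n=\sqrt n\langle W,\psi(\hat U)-S\psi(\hat U)\rangle+\sqrt n\langle W-SW,\varepsilon\rangle+\langle W-SW,d\rangle\equiv I+II+III. \tag{4.1}$$

Lemma 4.1 collects elementary facts about the ranks. Lemma 4.2 evaluates $I$. Lemma 4.3 lets us replace $W-SW$ by $V$ in $II$ and $III$, and Lemma 4.4 identifies what remains of $III$.

For $\theta$ in the ball $\Theta_n=\{\theta:|\theta-\beta|\le Ln^{-1/2}\}$, put

$$R_i^\theta=n^{-1}\#\{j:\theta^TX_j\le\theta^TX_i\},\qquad Z_i^\theta=F(\theta^TX_i).$$

Here $F$ is always the distribution function of the true index. Thus $\hat U=R^{\hat\beta}$ and $U=Z^\beta$. Set $Z=Z^{\hat\beta}$ and $\tau=n^{-1/2+1/\gamma}$. By C(i), $\tau=o(h)$ and $nh^2\to\infty$. Since $f$ is bounded,

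$$|Z_i^\theta-Z_i^{\theta'}|\le C|\theta-\theta'|\,|X_i|. \tag{4.2}$$

LEMMA 4.1. (a) *Almost surely there is a permutation* $\pi$ *such that* $Z_{\pi(1)}\le\dots\le Z_{\pi(n)}$ *and* $|\hat U_{\pi(k)}-v|\le p/n$ *whenever* $(k-1)/n<v\le k/n$.

(b) $\|\hat U-Z\|$, $\|Z-U\|$ *and* $\|\hat U-U\|$ *are* $O_{\mathbb P}(n^{-1/2})$.

(c) *Let* $N(\delta)$ *be the covering number of the finite set* $\mathcal R=\{U\}\cup\{R^\theta:\theta\in\Theta_n\}$ *in the maximum norm. There are events* $\Omega_n$, *determined by the covariates and with* $\mathbb P(\Omega_n)\to1$, *on which*

$$\max_{u\in\mathcal R}\|u-U\|_\infty\le C\tau,\qquad \int_0^\infty\sqrt{\log N(\delta)}\,d\delta\le C\tau.$$

PROOF. (a) Let $\pi$ sort the values $\hat\beta^TX_i$. It also sorts $Z$, and it suffices to show that at most $p$ of these values coincide. Suppose that $p+1$ of the $X_i$ lie in a hyperplane with normal near $\beta$. Then one of them lies in the affine hull of the other $p$, and this hull is contained in such a hyperplane. Given those $p$ points, this has probability zero by B(ii).

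(b) By (4.2), $\|Z-U\|=O_{\mathbb P}(n^{-1/2})$. Let $a^*$ denote the increasing rearrangement of $a$. The rearrangement inequality $\langle a,b\rangle\le\langle a^*,b^*\rangle$ says that $\|a^*-b^*\|\le\|a-b\|$. Together with (a), this gives

$$\|\hat U-Z\|\le\frac pn+\max_k\Big|\frac kn-U_k^*\Big|+\|U^*-Z^*\|\le\frac pn+\sup_{0\le z\le1}|G_U(z)-z|+\|U-Z\|.$$

The right side is $O_{\mathbb P}(n^{-1/2})$.

(c) Put $\lambda=n^{-1/2+1/(2\gamma)}$. Let $\Omega_n$ be the event that

$$\max_i|X_i|\le n^{1/\gamma},\qquad \#\{i:|X_i|>n^{1/(2\gamma)}\}\le\sqrt n,\qquad \sup_{0\le z\le1}|G_U(z)-z|\le\lambda.$$

Since $x\,\mathbb P(|X|^\gamma>x)\to0$ as $x\to\infty$, we have $\mathbb P(\Omega_n)\to1$. On $\Omega_n$, (4.2) gives $|Z_i^\theta-U_i|\le C\lambda$ for all but $\sqrt n$ indices. Hence $|G_{Z^\theta}(z)-z|\le C\lambda$ on $[0,1]$. Now $R_i^\theta$ lies between $G_{Z^\theta}(Z_i^\theta-)$ and $G_{Z^\theta}(Z_i^\theta)$. So for all $\theta,\theta'\in\Theta_n$,

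$$\|R^\theta-Z^\theta\|_\infty\le C\lambda=C\tau n^{-1/(2\gamma)},\qquad \|Z^\theta-Z^{\theta'}\|_\infty\le C\tau\sqrt n\,|\theta-\theta'|.$$

This proves the first bound.

If $n^{-1/(2\gamma)}\le\delta\le1$, a $\delta n^{-1/2}$-net of $\Theta_n$ now gives $N(C\delta\tau)\le C\delta^{-p}$. For smaller $\delta$ we count all of $\mathcal R$. The vector $R^\theta$ is determined by the signs of the $\binom n2$ linear forms $\theta^T(X_i-X_j)$. Any $m$ linear forms on $\mathbb R^p$ have at most $\sum_{k\le p}2^k\binom mk\le(2m+1)^p$ sign patterns. So $\#\mathcal R\le1+n^{2p}\le2\delta^{-4p\gamma}$. In both cases $N(C\delta\tau)\le C\delta^{-4p\gamma}$, and the second bound follows. □

LEMMA 4.2. $I=B_n+o_{\mathbb P}(1)$.

PROOF. The function $v\mapsto K_h(u-v)\psi(v)$ on $[0,1]$ is bounded by $C/h$, has Lipschitz constant $C/h^2$ and vanishes for $|u-v|>h$. By Lemma 4.1(a), uniformly in $j$,

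$$(S\psi(\hat U))_j=\int_0^1K_h(\hat U_j-v)\psi(v)\,dv+O\Big(\frac1{nh}\Big).$$

Extend $\psi$ to a function $\tilde\psi$ on $\mathbb R$ by the constants $\psi(0)$ and $\psi(1)$, and put $q=\tilde\psi-K_h*\tilde\psi$. For $0\le u\le1$,

$$\psi(u)-\int_0^1K_h(u-v)\psi(v)\,dv=e_h(u)+q(u).$$

Since $\sqrt n\,h\to\infty$, we obtain $I=B_n+\sqrt n\langle W,q(\hat U)\rangle+o_{\mathbb P}(1)$.

As $\tilde\psi$ is Lipschitz, $|q|\le Ch$ and $|q'|\le C$ on $[0,1]$. On $[h,1-h]$, A(i) and the symmetry of $K$ improve these bounds to $|q|\le Ch^2$ and $|q'|\le Ch$. Thus the i.i.d. sum $\sqrt n\langle W,q(U)\rangle$ has mean $\sqrt n\int_0^1\bar Wq=O(\sqrt n\,h^2)$ and variance $O(h^2)$. It tends to zero in probability.

Finally, put $\chi(u)=h+1\{u\notin[2h,1-2h]\}$. On $\Omega_n$ we have $\|\hat U-U\|_\infty\le h$, so that

$$\sqrt n\,|\langle W,q(\hat U)-q(U)\rangle|\le C\,\|W\chi(U)\|\cdot\sqrt n\,\|\hat U-U\|.$$

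This is $o_{\mathbb P}(1)$ by Lemma 4.1(b), because $\mathbb E[W^2(X)\chi^2(U)]\to0$. □

The next lemma must allow $\hat\beta$ to depend on the errors in an arbitrary way. We use the standard chaining inequality in the following form. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, centered and square integrable. Let $a_j$ be nonrandom functions with Lipschitz constants $\ell_j$ on a finite metric space with covering numbers $N(\delta)$. Then, with a universal constant $C$,

$$\mathbb E\max_{u,v}\Big|\sum_j\varepsilon_j[a_j(u)-a_j(v)]\Big|\le C\Big(\sum_j\ell_j^2\,\mathbb E\varepsilon_j^2\Big)^{1/2}\int_0^\infty\sqrt{\log N(\delta)}\,d\delta. \tag{4.3}$$

This is symmetrization followed by Dudley's bound for Rademacher sums and Jensen's inequality; see [16], Lemmas 2.3.6 and 2.2.7 and Corollary 2.2.8.

LEMMA 4.3. *Both* $\|SW-\bar W(U)\|$ *and* $\sqrt n\langle SW-\bar W(U),\varepsilon\rangle$ *are* $o_{\mathbb P}(1)$.

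PROOF. First consider $r=S(U)W-\bar W(U)$. Given $(X_1,\varepsilon_1)$, the variable $r_1$ has variance at most $C/(nh^2)$ and mean $\int_0^1K_h(U_1-v)\bar W(v)\,dv-\bar W(U_1)$. This mean is bounded and tends to zero almost surely. Since $r$ depends only on the covariates, dominated convergence gives

$$\mathbb E\|r\|^2+n\,\mathbb E\langle r,\varepsilon\rangle^2=\mathbb E[(1+\varepsilon_1^2)r_1^2]\to0.$$

It remains to treat $r'=S(\hat U)W-S(U)W$. Put

$$J_{ij}=1\{|U_i-U_j|\le2h\},\qquad m_j=\frac1{nh}\sum_{i\ne j}|W_i|J_{ij}.$$

By the Cauchy–Schwarz inequality, $m_1^2\le(nh)^{-2}\sum_{i,k\ne1}W_i^2J_{i1}J_{k1}$. Condition M therefore yields

$$\mathbb E[(1+\varepsilon_1^2)m_1^2]\le\frac{n(1+4nh)}{(nh)^2}\,\mathbb E[(1+\varepsilon_1^2)W_2^2J_{12}]=O(1).$$

On $\Omega_n$ every $u\in\mathcal R$ satisfies $\|u-U\|_\infty\le h/2$, so $S(u)_{ij}=0$ unless $J_{ij}=1$. Since $K$ is Lipschitz,

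$$|(S(u)W)_j-(S(v)W)_j|\le Ch^{-1}m_j\|u-v\|_\infty,\qquad u,v\in\mathcal R.$$

Both $U$ and $\hat U$ belong to $\mathcal R$. So on $\Omega_n$ we have $\|r'\|\le C(\tau/h)\|m\|=o_{\mathbb P}(1)$. Now apply (4.3) conditionally on the covariates, with $a_j(u)=n^{-1/2}(S(u)W)_j$. Lemma 4.1(c) and Jensen's inequality give

$$\mathbb E\big[1_{\Omega_n}\sqrt n\,|\langle r',\varepsilon\rangle|\big]\le C\,\frac\tau h\,\big(\mathbb E[\varepsilon_1^2m_1^2]\big)^{1/2}\to0.\qquad\square$$

For the last lemma put $\xi=f(\beta^TX)X$. The variable

$$\sup_{|b|\le L}\big|\sqrt n\,[F(\beta^TX+n^{-1/2}b^TX)-U]-b^T\xi\big|$$

tends to zero and is bounded by $C|X|$. By dominated convergence and Markov's inequality,

$$\|\sqrt n\,(Z-U)-t^T\xi\|=o_{\mathbb P}(1). \tag{4.4}$$

The other part of the rank error, $\sqrt n(\hat U-Z)$, is nearly a smooth function of $U$. This is the reason for the following orthogonality.

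LEMMA 4.4. *If* $g=g(X)$ *is square integrable and* $\mathbb E(g|U)=0$, *then* $\sqrt n\langle g,\hat U-Z\rangle=o_{\mathbb P}(1)$.

PROOF. By truncating $g$ and recentering it given $U$, we can approximate it in $L^2$ by bounded functions of the same kind. In view of Lemma 4.1(b), we may therefore assume that $g$ is bounded.

Fix $\eta>0$. We claim that there is a finite set $\mathcal F$ of $C^1$ functions with compact support in $(0,1)$ such that, for large $n$ and with probability at least $1-\eta$,

$$\int_0^1\big|\sqrt n\,[G_Z(z)-z]-\varphi(z)\big|\,dz\le\eta\qquad\text{for some }\varphi\in\mathcal F. \tag{4.5}$$

Take a fine finite net of $\{|b|\le L\}$, and for each of its points approximate $b^T\xi$ in $L^2$ by a simple function $\zeta$ of $X$. By (4.4) and the law of large numbers, with probability tending to one, $\|\sqrt n(Z-U)-\zeta\|\le\eta/2$ for one of these $\zeta$. Moreover, $\int|G_a-G_{a'}|\le\|a-a'\|$ for all $a,a'\in\mathbb R^n$, and compactly supported $C^1$ functions are dense in $L^1(0,1)$. The claim thus follows if, for each fixed simple $\zeta$, the processes

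$$\sqrt n\,[G_{U+\zeta/\sqrt n}(z)-z]=\sqrt n\,[G_U(z)-z]+\Gamma_n(z)$$

are tight in $L^1(0,1)$.

The first summand is tight by Donsker's theorem. The second is a normalized i.i.d. sum of differences of indicators, with $\operatorname{Var}\Gamma_n(z)\le2n^{-1/2}\max|\zeta|$. Let $\zeta$ take the values $y_k$, and put $p_k(u)=\mathbb P(\zeta=y_k|U=u)$, extended by zero outside $(0,1)$. By continuity of translations in $L^1$,

$$\mathbb E\Gamma_n(z)=-\sum_k\sqrt n\int_{z-y_k/\sqrt n}^zp_k(u)\,du\ \longrightarrow\ -\sum_ky_kp_k(z)\qquad\text{in }L^1(0,1).$$

So $\Gamma_n$ converges in probability in $L^1(0,1)$, and the claim is proved.

Now let $\varphi$ satisfy (4.5), and put $\Lambda(z)=z+n^{-1/2}\varphi(z)$. For large $n$ this is an increasing bijection of $[0,1]$ with $\Lambda'\le2$. The area between two distribution functions equals the area between their inverses. Hence

$$\int_0^1|\Lambda(G_Z^{-1}(v))-v|\,dv\le2\int_0^1|G_Z^{-1}-\Lambda^{-1}|=2\int_0^1|G_Z-\Lambda|\le\frac{2\eta}{\sqrt n}.$$

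Since $G_Z^{-1}(v)=Z_{\pi(k)}$ for $(k-1)/n<v\le k/n$, Lemma 4.1(a) turns this into

$$n^{-1}\sum_i|\hat U_i-\Lambda(Z_i)|\le\frac{2\eta}{\sqrt n}+\frac pn.$$

So, with probability at least $1-\eta$,

$$\sqrt n\,|\langle g,\hat U-Z\rangle|\le\max_{\varphi\in\mathcal F}|\langle g,\varphi(Z)\rangle|+(2\eta+pn^{-1/2})\sup|g|.$$

For each $\varphi\in\mathcal F$ we have $\langle g,\varphi(Z)\rangle=\langle g,\varphi(U)\rangle+o_{\mathbb P}(1)$, which tends to $\mathbb E[g\varphi(U)]=0$ in probability. As $\eta$ was arbitrary, the lemma follows. □

PROOF OF THEOREM 2.1. By Lemma 4.1(b), $\|d\|=O_{\mathbb P}(1)$. Inserting Lemmas 4.2 and 4.3 into (4.1) gives

$$\hat T_n=B_n+\sqrt n\langle V,\varepsilon\rangle+\langle V,s\rangle-\sqrt n\langle V,\psi(\hat U)-\psi(U)\rangle+o_{\mathbb P}(1).$$

By the law of large numbers, $\langle V,s\rangle\to\mu$. Put $g=V\psi'(U)$, so that $\mathbb E(g|U)=0$ and $\mathbb E(g\xi)=\Delta$. Taylor's formula for $\psi$ and Lemma 4.1 give

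$$\sqrt n\,\big|\langle V,\psi(\hat U)-\psi(U)\rangle-\langle g,\hat U-U\rangle\big|\le C\,\|\hat U-U\|_\infty\,\|V\|\,\sqrt n\,\|\hat U-U\|=o_{\mathbb P}(1).$$

Finally, by Lemma 4.4, (4.4) and the law of large numbers,

$$\sqrt n\langle g,\hat U-U\rangle=\sqrt n\langle g,Z-U\rangle+o_{\mathbb P}(1)=\langle g,t^T\xi\rangle+o_{\mathbb P}(1)=t^T\Delta+o_{\mathbb P}(1).\qquad\square$$

PROOF OF COROLLARY 2.2. The equivalence is immediate from (2.4). The normal limit follows from the central limit theorem, since $\sigma^2<\infty$ by A and M. Under (a), $t^T\Delta=o_{\mathbb P}(1)$. Under (b), Lemma 4.1(c) shows that $B_n=0$ on $\Omega_n$ for large $n$. □

PROOF OF COROLLARY 2.3. On $[0,1]^2$ the reflected kernel $k_h(u,v)$ is symmetric, is bounded by $C/h$, has Lipschitz constant $C/h^2$ and vanishes for $|u-v|>h$. It equals $K_h(u-v)$ when $h\le u\le1-h$. Hence (4.1) and Lemma 4.3 hold with the same proofs. In Lemma 4.2, let $\tilde\psi$ instead be the extension of $\psi$ by even reflection at $0$ and $1$. It is again Lipschitz, and now $\int_0^1k_h(u,v)\psi(v)\,dv=(K_h*\tilde\psi)(u)$. So that proof applies with $e_h=0$. Lemmas 4.1 and 4.4 do not involve the kernel. □

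PROOF OF (2.5). The function $e_h$ has Lipschitz constant $C/h$ and vanishes on $[h,1-h]$. For bounded $W$, replacing $\hat U_j$ by $U_j$ therefore changes $B_n$, on $\Omega_n$, by at most

$$C\,\frac\tau h\,n^{-1/2}\,\#\{j:U_j\notin[2h,1-2h]\}=o_{\mathbb P}(\sqrt n\,h).$$

The resulting i.i.d. sum has variance $O(h)$ and mean

$$\sqrt n\int_0^1\bar We_h=\sqrt n\,h\,\big\{\kappa[\psi(0)\bar W(0)+\psi(1)\bar W(1)]+o(1)\big\}.\qquad\square$$
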